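\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
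\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf Berry--Esseen Bounds in Nearly Linear Dimension for Efficient Randomized Regression with Arbitrary I.I.D.\ Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust regression estimators tolerate heavy-tailed errors, but their joint normal approximation requires the dimension $p$ to be small. For the Catoni-type estimator, the Berry--Esseen bound of Cai, Li and Xu (2026) needs three moments and $p=o(n^{1/5})$, and least squares can fail beyond $p\asymp\sqrt n$ even for bounded errors. We show that these restrictions disappear for a suitable randomized estimator. Consider a fixed design with an intercept, and i.i.d.\ errors from a fixed unknown law $F$ on which no moment, symmetry or smoothness condition is imposed. Suppose that the maximal leverage satisfies $h_n\log^4n\to0$, which for balanced designs means $p=o(n/\log^4 n)$. We construct an estimator of the slope vector whose studentized law approaches $N(0,I_p)$ in total variation faster than any power of $n$. Its variance factor converges to the inverse Fisher information of $F$, which is optimal. We also prove that the leverage condition is sharp up to the power of the logarithm, and that the errors cannot be allowed to have different laws, even if a fixed number of their moments are bounded.
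\end{abstract}

\tableofcontents

\section{Introduction}
Inference on the coefficients of a linear model is among the oldest problems of statistics. Suppose that we observe
\begin{align}\label{eq-model}
y_i=\beta_0+\bx_i'\bb^*+\varepsilon_i,\qquad 1\le i\le n,
\end{align}
where $\bx_1,\dots,\bx_n\in\R^p$ are deterministic and $\varepsilon_1,\dots,\varepsilon_n$ are independent and identically distributed (i.i.d.) with an unknown law $F$. The target is the slope vector $\bb^*$. If $F$ is normal, the least squares estimator is efficient and exactly normal for every $p<n$, and much of simultaneous inference rests on this fact. If $F$ has heavy tails, least squares loses efficiency and may even be inconsistent. \cite{Huber1973} therefore proposed to solve
\begin{align}\label{eq-M}
\sum_{i=1}^n\binom{1}{\bx_i}\,\varphi(y_i-b_0-\bx_i'\bb)=0
\end{align}
for a score function $\varphi$ that limits the influence of large residuals. \cite{Catoni2012} later showed that logarithmic scores, scaled with $n$, estimate a mean with sub-Gaussian deviations when only the variance is finite.

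Huber also asked how fast $p$ may grow if the solution of \eqref{eq-M} is to remain asymptotically normal. For a single linear contrast and a balanced design, he obtained the condition $p^3/n\to0$. It was weakened by \cite{Yohai1979}, and then to $p^{3/2}/n\to0$, up to logarithms, by \cite{Portnoy1985} and \cite{Mammen1989}. Under further conditions on the design, single coordinates are normal even for $p$ proportional to $n$ \citep{Lei2018}. A second line of work concerns the choice of $\varphi$. For fixed $p$, the score can be learned from the data so that the Fisher information bound is attained \citep{Stone1975,Bickel1982}; see \cite{Feng2024} for a recent version with convex losses.

Much less is available for the law of the whole vector. \citet[Theorem 2.10]{Cai2026} studied the Catoni-type regression estimator. After centering and scaling, they bounded its distance from the normal law over convex sets by
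\begin{align}\label{eq-cai}
C\,p\,L_n^3\,n^{-1/2}\,\e|\varepsilon_1|^3/\sigma^3,\qquad L_n=\max_i\|\bx_i\|,\quad \sigma^2=\e\varepsilon_1^2 .
\end{align}
Since $L_n$ is at least of order $\sqrt p$ in their setting, this requires $p=o(n^{1/5})$. For sums of independent vectors, sharper bounds are given by \cite{Bentkus2005}, \cite{Fang2024} and \cite{Zhilova2026}. However, the normal approximation of such sums can break down at $p\asymp\sqrt n$ (see \citealp{Portnoy1986}, and Remark \ref{rem-barrier} below). Passing this point calls for a different estimator.

Joint normal approximation matters as soon as many coefficients are used together. A Berry--Esseen bound over convex sets controls the coverage of confidence ellipsoids and rectangles. A bound in total variation also covers nonconvex events, such as those produced by variable selection. Moderate deviation results give the relative accuracy that is needed at the small significance levels of multiple testing.

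In this paper, we construct a randomized estimator that is normal in total variation and efficient, for every $F$, when $p$ is nearly as large as $n$. The idea is as follows. Suppose that an \emph{exactly} normal preliminary estimator is available. From it one can simulate, for a fresh batch of rows, independent fitted values $y_i^*=\beta_0+\bx_i'\bb^*+\zeta_i$ with $\zeta_i\sim N(0,K)$. For a bounded score $\varphi$, put
\begin{align}\label{eq-pseudo}
y_i^\circ=y_i^*+K\varphi(y_i-y_i^*).
\end{align}
These pseudo-responses again follow a linear model with slope vector $\bb^*$, with no remainder term. Their errors $\zeta_i+K\varphi(\varepsilon_i-\zeta_i)$ are i.i.d., so all the bias caused by $\varphi$ goes into the intercept. They are sub-Gaussian whatever $F$ is. For small $K$ and a good $\varphi$, their inverse variance is close to $1/K+I(F)$, where $I(F)$ is the Fisher information. We then show that a linear model with sub-Gaussian errors admits an estimator that is normal up to a tiny error, with almost no loss in variance. This gives a better preliminary estimator, and the step can be repeated.

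Our contributions are the following. (i) We prove a non-asymptotic Berry--Esseen bound in total variation that depends on the design only through its maximal leverage $h_n$, and deduce a Cram\'er-type moderate deviation result. Neither uses a moment of $F$. (ii) When $h_n\log^4n\to0$, one estimator is asymptotically normal and attains the variance $1/I(F)$ for every fixed $F$. This extends adaptive estimation of the slopes from fixed to nearly linear dimension. (iii) We show that the variance is optimal, that some logarithmic factor in the leverage condition is necessary, and that the result fails for errors that are not identically distributed.

Several ingredients have earlier sources. Formula \eqref{eq-pseudo} is a version of Tweedie's formula \citep{Efron2011}, and we learn $\varphi$ by score matching \citep{Cox1985,Hyvarinen2005}. Splitting a normal observation into independent ones is known as Gaussian cloning \citep{Brennan2018}. Random multipliers that match moments come from the wild bootstrap \citep{Mammen1993}. The closest work on turning non-normal data into normal data assumes a known error law. \cite{Grama2002} obtain the Fisher variance in smooth nonparametric regression, and \cite{Lou2024} treat single observations from particular location families by approximating signed kernels. Lemma \ref{lem-mult} also approximates a signed kernel.

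Section \ref{sec-main} states the main results. Section \ref{sec-light} constructs the estimator for sub-Gaussian errors, and Section \ref{sec-proofs} uses it to prove the main results.

\section{Main Results}\label{sec-main}
Let $\bar\bx=n^{-1}\sum_i\bx_i$. We assume throughout that the matrix $\bS_n$ below is nonsingular, and we denote the maximal leverage by $h_n$:
\[
\bS_n=\frac1n\sum_{i=1}^n(\bx_i-\bar\bx)(\bx_i-\bar\bx)',\qquad
h_n=\frac1n+\frac1n\max_{i}\,(\bx_i-\bar\bx)'\bS_n^{-1}(\bx_i-\bar\bx).
\]
Always $(p+1)/n\le h_n\le1$, and a design is called balanced if $h_n=O(p/n)$. An estimator may depend on the design, the responses and independent auxiliary randomness. For an estimator $(\hat\bb,\hat\sigma)$ with $\hat\sigma>0$, write
\[
T_n=\sqrt n\,\bS_n^{1/2}(\hat\bb-\bb^*)/\hat\sigma .
\]
We use $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\dtv(X,Y)=\sup_A|\p(X\in A)-\p(Y\in A)|$, where $A$ ranges over all Borel sets.

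\subsection{Berry--Esseen bounds and moderate deviations for robust regression}
\subsubsection{Non-asymptotic bounds with a known rough scale}
The Fisher information is $I(F)=\int\dot f^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. It is always positive. By \citet[Chapter 4, Theorem 4.2]{Huber1981}, it equals the supremum of $(\int\dot\varphi\,dF)^2/\int\varphi^2\,dF$ over compactly supported $C^1$ functions with $\int\varphi^2\,dF>0$.

For $M\ge1$, let $\Psi_M$ be the class of $C^2$ functions $\varphi$ that vanish outside some interval of length $M$ and satisfy $|\ddot\varphi|\le M$. Define
\[
I_M(F)=\sup_{\varphi\in\Psi_M}\int(2\dot\varphi-\varphi^2)\,dF .
\]
This quantity is unchanged by translations of $F$. Optimizing over scalar multiples of $\varphi$ and approximating $C^1$ functions by $C^2$ functions, we obtain from Huber's formula that
\begin{align}\label{eq-IM}
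I_M(F)\uparrow I(F)\quad\text{as }M\to\infty .
\end{align}

\begin{assu}\label{assu-M}
For a known $M\ge1$,
\begin{enumerate}[(a)]
\item some closed interval of length $2M$ has $F$-probability at least $0.99$;
\item $I_M(F)\ge1/M$.
\end{enumerate}
\end{assu}
By \eqref{eq-IM}, every law $F$ satisfies both conditions for all sufficiently large $M$.

\begin{theo}\label{thm-BE}
Let $M\ge1$ and $\eta\in(0,1]$. There are positive constants $C$ and $c$, depending only on $M$ and $\eta$, with the following property. For every design there is a randomized estimator $(\hat\bb,\hat\sigma)$ such that, in model \eqref{eq-model}, for all $(\beta_0,\bb^*)$ and all $F$ satisfying Assumption \ref{assu-M},
\begin{align}
\dtv\big((T_n,\hat\sigma),(Z,\hat\sigma)\big)&\le Cn^4\exp(-c\,h_n^{-1/4}),\label{eq-BE}\\
\p\big(\hat\sigma^2I_M(F)\notin[1,1+\eta]\big)&\le Cn^4\exp(-c\,h_n^{-1/4}),\label{eq-var}
\end{align}
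where $Z\sim N(0,I_p)$ is independent of $\hat\sigma$.
\end{theo}

\begin{remark}
For a balanced design with $p\le n^{1-s}$, where $s>0$ is fixed, the bound \eqref{eq-BE} is at most $C\exp(-cn^{s/4})$. In contrast to \eqref{eq-cai}, it holds for all Borel sets, uses no moments, and concerns a studentized statistic. Randomization cannot be avoided here, since for discrete $F$ a non-randomized $T_n$ is discrete. We do not estimate the intercept, which is not identified when $F$ is unrestricted. No attempt has been made to obtain practical constants.
\end{remark}

Because the bound \eqref{eq-BE} is so small, it also controls relative errors.

\begin{coro}\label{coro-MD}
In the setting of Theorem \ref{thm-BE}, for every $z\ge0$ and every Borel set $A\subset\R^p$ with $\p(Z\in A)\ge1-\Phi(z)$,
\[
\Big|\frac{\p(T_n\in A)}{\p(Z\in A)}-1\Big|\le 4Cn^4\exp\big(z^2-c\,h_n^{-1/4}\big).
\]
In particular, if $h_n\log^4n\to0$, then $\p(\boldsymbol v'T_n>z)/(1-\Phi(z))\to1$ uniformly over unit vectors $\boldsymbol v$ and $0\le z\le\sqrt{c/2}\,h_n^{-1/8}$.
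\end{coro}

\subsubsection{Efficiency with a completely unknown error law}
Letting $M$ grow slowly with $n$ removes Assumption \ref{assu-M} and gives our principal result.

\begin{theo}\label{thm-adaptive}
Consider a sequence of designs with $h_n\log^4n\to0$. There are randomized estimators $(\hat\bb,\hat\sigma)$, not depending on $F$, such that in model \eqref{eq-model}, for every fixed law $F$ and every $r>0$,
\[
\dtv\big((T_n,\hat\sigma),(Z,\hat\sigma)\big)=O(n^{-r})\qquad\text{and}\qquad\hat\sigma^2\to 1/I(F)\ \text{ in probability}.
\]
Both statements hold uniformly in $(\beta_0,\bb^*)$, with the convention $1/\infty=0$.
\end{theo}

\begin{remark}
If $F$ has a finite variance $\sigma^2$, then $1/I(F)\le\sigma^2$, and for non-degenerate $F$ equality holds only in the normal case. For standard Cauchy errors, $1/I(F)=2$. Moreover, from $(\hat\bb,\hat\sigma)$ one can simulate, as in Lemma \ref{lem-clone}, responses whose joint law with $\hat\sigma$ is within $O(n^{-r})$ of that of $(\bx_i-\bar\bx)'\bb^*+\hat\sigma g_i$, with i.i.d.\ standard normal $g_i$ independent of $\hat\sigma$. Any procedure for the normal linear model with known variance can be run on these responses, and its error probabilities change by $O(n^{-r})$.
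\end{remark}

\subsection{Optimality of the variance and of the assumptions}
We call a sequence of estimators \emph{normal at scale} $\bar\sigma\in(0,\infty)$ over a family of models if
\[
\sup_{A\text{ convex}}|\p(T_n\in A)-\p(Z\in A)|\to0\qquad\text{and}\qquad\p(\hat\sigma>\bar\sigma)\to0
\]
uniformly over the family. The estimators of Theorem \ref{thm-adaptive} have this property over all $(\beta_0,\bb^*)$ whenever $\bar\sigma^2>1/I(F)$.

By the \emph{group design} we mean the following. We have $n=pm$ with $m$ even, and for each $k\le p$ there are $m/2$ rows equal to the $k$th unit vector $\be_k$ and $m/2$ rows equal to $-\be_k$. Then $h_n=(p+1)/n$.

\begin{theo}\label{thm-lower}
Let $\beta_0=0$ and let $\bb^*$ range over $\R^p$.
\begin{enumerate}[(a)]
\item Let $F$ be known with $I(F)<\infty$, and let $h_n\to0$. If a sequence of estimators is normal at scale $\bar\sigma$, then $\bar\sigma^2\ge1/I(F)$.
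\item Take the group design with standard Laplace errors. If $h_n\log p\to\infty$, no sequence of estimators is normal at any scale.
\item Take the group design and $q>2$. Let the errors range over all independent, not necessarily identically distributed, variables with $\e\varepsilon_i=0$ and $\e|\varepsilon_i|^q\le1$. If $p/(n^{(q-2)/(q-1)}\log n)\to\infty$, no sequence of estimators is normal at any scale.
\end{enumerate}
\end{theo}
Thus, for balanced designs, the largest admissible dimension lies between the orders $n/\log^4n$ and $n/\log n$. We do not determine the exact power of the logarithm.

\begin{remark}\label{rem-barrier}
Least squares does not reach this range. Modify the group design so that group $k$ has $m/3$ rows $2\be_k$ and $2m/3$ rows $-\be_k$. Take bounded i.i.d.\ errors with mean $0$, variance $1$ and third moment $\mu_3>0$. The standardized least squares slopes $W_1,\dots,W_p$ are i.i.d., $\Var(e^{W_1})$ is bounded, and $\log\e e^{W_1}=1/2+\mu_3/(6\sqrt{2m})+O(1/m)$. Suppose that $\sqrt n\ll p\ll n$. By Chebyshev's inequality, the convex set
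\[
\Big\{\boldsymbol t\in\R^p:\ p^{-1}\textstyle\sum_ke^{t_k}\le(e^{1/2}+\e e^{W_1})/2\Big\}
\]
contains $Z$ with probability tending to $1$, and contains $(W_k)_{k\le p}$ with probability tending to $0$.
\end{remark}

\section{Proof of the normal approximation for light-tailed errors}\label{sec-light}
From now on, the positive constants $C$ and $c$ may differ between occurrences, and $G$ always denotes a standard normal vector independent of everything introduced before it. We say that $\ba_1,\dots,\ba_n\in\R^d$ form a \emph{standardized design with leverage $h$} if $\sum_i\ba_i\ba_i'=I$ and $h=\max_i\|\ba_i\|^2$. Then $d/n\le h\le1$. This section proves the following tool.

\begin{prop}\label{prop-light}
Let $y_i=\ba_i'\bt+e_i$, $1\le i\le n$, for a standardized design with leverage $h$. Suppose that the $e_i$ are independent and that, for known $\sigma>0$ and $T\ge1$,
\begin{align}\label{eq-subg}
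\e e_i=0,\qquad \e e_i^2\le\sigma^2,\qquad\e\exp\big(e_i^2/(T\sigma)^2\big)\le2 .
\end{align}
For every $\delta\in(0,1]$ there is a randomized estimator whose law is within $Cn^3\exp(-ch^{-1/3})$ of $N(\bt,(1+\delta)\sigma^2I)$ in total variation. The constants depend only on $\delta$ and $T$.
\end{prop}

\subsection{Some preliminary lemmas}
We use three elementary facts without further comment. First, the total variation distance between $N(\bt,\kappa I)$ and $N(\tilde\bt,\kappa I)$ is at most $\|\bt-\tilde\bt\|/\sqrt\kappa$. Second, a known covariance matrix of a normal vector can be raised to any larger one by adding independent normal noise. Third, suppose that a procedure runs in stages, each using only the output of the previous stage and variables independent of the past. Since Markov kernels do not increase total variation, we may analyze each stage as if its input had exactly the intended law, and then add the errors.

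We also need two inequalities of \citet[Theorems 3.6 and 1.1]{Tropp2012} for a sum $Q=\sum_iQ_i$ of independent symmetric $d\times d$ random matrices. For $\vartheta>0$ and $x\in\R$,
\begin{align}\label{eq-master}
\p(\lambda_{\max}(Q)\ge x)\le e^{-\vartheta x}\operatorname{tr}\exp\Big(\sum_i\log\e e^{\vartheta Q_i}\Big).
\end{align}
If $0\preceq Q_i\preceq hI$, and $\mu_-$ and $\mu_+$ are the smallest and largest eigenvalues of $\e Q$, then for $\delta\in[0,1]$,
\begin{equation}\label{eq-chernoff}
\begin{aligned}
\p\big(\lambda_{\min}(Q)\le(1-\delta)\mu_-\big)&\le de^{-\delta^2\mu_-/(3h)},\\
\p\big(\lambda_{\max}(Q)\ge(1+\delta)\mu_+\big)&\le de^{-\delta^2\mu_+/(3h)}.
\end{aligned}
\end{equation}

For a set $\cB$ of rows, put $\bS_\cB=\sum_{i\in\cB}\ba_i\ba_i'$. We call $\cB$ a \emph{batch of weight $\pi$ and tolerance $\delta$} if $(1-\delta)\pi I\preceq\bS_\cB\preceq(1+\delta)\pi I$.

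\begin{lem}\label{lem-batch}
Consider a standardized design with leverage $h$, and let $\delta,\pi_{\min}\in(0,1]$ satisfy $180\,h\log(2n)\le\delta^3\pi_{\min}$. There are labels $t_1,\dots,t_n\in[0,1)$ such that, for every interval $[s,s+\pi)\subset[0,1)$ with $\pi\ge\pi_{\min}$, the rows with labels in this interval form a batch of weight $\pi$ and tolerance $\delta$.
\end{lem}
\begin{proof}
Let $k=\lceil4/(\delta\pi_{\min})\rceil$, so that $k\le5/(\delta\pi_{\min})\le1/h\le n$. Draw the labels independently and uniformly from $\{0,1/k,\dots,(k-1)/k\}$. By \eqref{eq-chernoff}, the rows with a given label fail to form a batch of weight $1/k$ and tolerance $\delta/2$ with probability at most $2d\exp(-\delta^2/(12kh))\le2d(2n)^{-3}$. Hence some choice of labels has no failure. An interval of length $\pi\ge\pi_{\min}$ contains between $k\pi-1$ and $k\pi+1$ grid points, and $1\le k\pi\delta/4$. The claim follows.
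\end{proof}
By taking consecutive intervals, we can therefore draw disjoint batches with any weights that are at least $\pi_{\min}$ and have sum at most $1$.

\begin{lem}\label{lem-clone}
Let $W\sim N(\bt,\kappa I)$ with $\kappa$ known, let $\cB$ be a batch of weight $\pi$ and tolerance $\delta$, and put $K=(1+\delta)\pi\kappa$. From $W$ one can generate independent variables $y_i^*\sim N(\ba_i'\bt,K)$, $i\in\cB$.
\end{lem}
\begin{proof}
Let $A$ have rows $\ba_i'$, $i\in\cB$. Since $\kappa AA'\preceq KI$, we can take $y^*=AW+(KI-\kappa AA')^{1/2}G$.
\end{proof}

We next introduce a pair of random multipliers. Let $\phi_s$ be the $N(0,s)$ density. For $\tau\in(0,1]$, put $a=1+\tau$ and $b=\tau/(1+\tau)$, so that $ab=\tau$ and $1/a+b=1$. Define
\begin{align}\label{eq-g}
g(v)=\frac{a^2}{v^2}\,\phi_v(a)\,e^{ab-b^2v/2},\qquad v>0 .
\end{align}
For a Borel function $f:\R^d\to[0,1]$ and a symmetric matrix $\Gamma$, let $U(y,\Gamma)=\e f(y+\Gamma^{1/2}G)$ if $\Gamma\succ0$, and $U(y,\Gamma)=0$ otherwise.

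\begin{lem}\label{lem-mult}
The function $g$ is a probability density. Let $v$ have density $g$ and put $w=a-bv$. Then
\begin{align}\label{eq-vmgf}
\e e^{\lambda v}\le1+a^2\lambda\qquad\text{for }0\le\lambda\le b^2/2 .
\end{align}
Moreover, for all $y,\xi\in\R^d$ and $\Gamma\succ0$,
\begin{align}\label{eq-mult}
\e\, U(y+w\xi,\Gamma-v\xi\xi')\ge U(y,\Gamma)+\xi'\nabla_yU(y,\Gamma)-\Omega(\xi'\Gamma^{-1}\xi),
\end{align}
where $\Omega$ is the increasing function $\Omega(x)=2(1+\sqrt x)\exp(-b^2/(8x))$, with $\Omega(0)=0$.
\end{lem}
The point of \eqref{eq-mult} is that its main term is linear in $\xi$. For a random $\xi$, only the mean enters this term.
\begin{proof}
The first passage time of Brownian motion to a level $z>0$ has density $(z/v)\phi_v(z)$. Its Laplace transform and the strong Markov property give, for $s,x>0$,
\[
\int_0^\infty\frac zv\phi_v(z)e^{-b^2v/2}\,dv=e^{-bz},\qquad
\int_0^s\frac zv\phi_v(z)\phi_{s-v}(x)\,dv=\phi_s(z+x).
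\]
Apply the operator $z^{-1}-\partial_z$ to both identities. It maps $(z/v)\phi_v(z)$ to $(z/v)^2\phi_v(z)$. At $z=a$, the first identity becomes $\int g=1/a+b=1$, and the second becomes
\begin{align}\label{eq-conv}
\int_0^s\frac{a^2}{v^2}\phi_v(a)\phi_{s-v}(x)\,dv=\Big(\frac1a+\frac{a+x}s\Big)\phi_s(a+x).
\end{align}
The substitution $v=a^2/z^2$ gives $\e e^{b^2v/2}=e^\tau/(1+\tau)\le1+\tau^2/2=1+a^2b^2/2$. Now \eqref{eq-vmgf} follows from convexity in $\lambda$.

Let $t>a-bs$ and $x=t-a+bs$. Then $\phi_{s-v}(t-a+bv)=\phi_{s-v}(x)e^{bx-b^2(s-v)/2}$ and $\phi_s(a+x)e^{b(a+x)-b^2s/2}=\phi_s(t)$. Hence \eqref{eq-conv} yields
\begin{align}\label{eq-exact}
\int_0^sg(v)\,\phi_{s-v}(t-a+bv)\,dv=\Big(1+\frac ts\Big)\phi_s(t)\qquad\text{for }t>a-bs .
\end{align}

To prove \eqref{eq-mult}, we may assume that $\xi\ne0$. Put $s=1/(\xi'\Gamma^{-1}\xi)$. Then $\Gamma-s\xi\xi'\succeq0$, and $\Gamma-v\xi\xi'\succ0$ exactly when $v<s$. With $\tilde f(t)=\e f(y+t\xi+(\Gamma-s\xi\xi')^{1/2}G)\in[0,1]$, we have
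\begin{align*}
U(y+w\xi,\Gamma-v\xi\xi')&=\int\tilde f(t)\phi_{s-v}(t-w)\,dt\qquad\text{for }v<s,\\
U(y,\Gamma)+\xi'\nabla_yU(y,\Gamma)&=\int\tilde f(t)(1+t/s)\phi_s(t)\,dt .
\end{align*}
By \eqref{eq-exact}, inequality \eqref{eq-mult} holds with $\Omega(1/s)$ replaced by $\int_{-\infty}^{a-bs}(1+t/s)_+\phi_s(t)\,dt$. If $s\ge2a/b$, this integral is at most $\Phi(-b\sqrt s/2)\le e^{-b^2s/8}$. If $s<2a/b$, it is at most $1+s^{-1/2}$, while $2e^{-b^2s/8}\ge2e^{-1/4}>1$. In both cases it is at most $\Omega(1/s)$.
\end{proof}

The next lemma combines light-tailed responses with normal fitted values.

\begin{lem}\label{lem-step}
In the setting of Proposition \ref{prop-light}, suppose that we also observe $y_i^*=\ba_i'\bt+\zeta_i$, where the $\zeta_i$ are i.i.d.\ $N(0,K)$, independent of the errors, and $K\ge\sigma^2$ is known. Let $\tau\in(0,1]$ and
\[
K_1=(1+\tau)^2\sigma^2+6\tau K .
\]
There is an estimator whose law is within $Cn^2\exp(-c/\sqrt h)$ of $N(\bt,K_1I)$ in total variation. The constants depend only on $\tau$ and $T$.
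\end{lem}
\begin{proof}
By scaling, let $K=1$. We may assume that $h\le\tau/2$, since otherwise the bound holds for large $C$. Put $r_i=y_i-y_i^*=e_i-\zeta_i$, so that $\p(|r_i|>x)\le4e^{-cx^2}$. Draw independent copies $(v_i,w_i)$ of the pair in Lemma \ref{lem-mult} and independent standard exponential variables $\chi_i$. Set $V_i=v_ir_i^2+1-2\chi_i$ and
\[
Y_j=\bt+\sum_{i\le j}\ba_i(\zeta_i+w_ir_i),\qquad\Gamma_j=K_1I-\sum_{i\le j}V_i\,\ba_i\ba_i',\qquad0\le j\le n .
\]
Both $Y_n=\sum_i\ba_i(y_i^*+w_ir_i)$ and $\Gamma_n$ can be computed from the data. The estimator is $\hat\bt=Y_n+\Gamma_n^{1/2}G$ if $\Gamma_n\succ0$, and $\hat\bt=Y_n$ otherwise. Let $\nu$ be the first $j$ for which $\Gamma_j\succeq\tau I$ fails, with $\nu=\infty$ if there is none.

\medskip\noindent
{\it (i) Upper bound of $\p(\nu\le n)$.}
Let $\bar V_i$ be $V_i$ with $r_i^2$ replaced by $r_i^2\mathbf 1(r_i^2\le h^{-1/2})$. The two sequences differ with probability at most $4ne^{-c/\sqrt h}$. Let $0\le t\le b^2\sqrt h/2$. Using \eqref{eq-vmgf} conditionally on $r_i$, and then $a^2-1\le3\tau$ and $2t\le\tau$, we get
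\[
\log\e e^{t\bar V_i}\le a^2t(\sigma^2+1)+t-\log(1+2t)\le t\big(a^2\sigma^2+a^2-1+2t\big)\le t(K_1-2\tau).
\]
Take $\vartheta=b^2/(2\sqrt h)$. Since $\ba_i\ba_i'$ is deterministic and has rank at most one, the last display with $t=\vartheta\|\ba_i\|^2$ gives
\[
\log\e\exp(\vartheta\bar V_i\ba_i\ba_i')\preceq\vartheta(K_1-2\tau)\,\ba_i\ba_i'.
\]
We apply \eqref{eq-master} with $x=K_1-\tau$ to each of the $n$ partial sums and obtain
\begin{align}\label{eq-nu}
\p(\nu\le n)\le4ne^{-c/\sqrt h}+nd\,e^{-\vartheta\tau}\le Cn^2e^{-c/\sqrt h}.
\end{align}

\medskip\noindent
{\it (ii) The effect of one row.}
Fix a Borel function $f:\R^d\to[0,1]$, a point $y$ and a matrix $\Gamma\succeq\tau I$. We drop the index $i$ and write $\partial=\ba'\nabla_y$. The matrix $D=\Gamma+(2\chi-1)\ba\ba'$ satisfies $D\succeq(\tau/2)I$. We apply \eqref{eq-mult} with $\xi=r\ba$, conditionally on $(e,\zeta,\chi)$:
\begin{align}\label{eq-onerow}
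\e\, U\big(y+\ba(\zeta+wr),\Gamma-V\ba\ba'\big)\ge\e\,(U+r\,\partial U)(y+\ba\zeta,D)-\e\,\Omega(2hr^2/\tau).
\end{align}
Splitting according to whether $r^2\le h^{-1/2}$ shows that $\e\,\Omega(2hr^2/\tau)\le Ce^{-c/\sqrt h}$.

In the main term, $r=e-\zeta$, and $e$ drops out because it is centered and independent of $(\zeta,\chi)$. Gaussian integration by parts in $\zeta$ then turns this term into
\[
\e\,(U-\partial^2U)(y+\ba\zeta,D)=\e\,(U-\partial^2U)(y,\Gamma+2\chi\ba\ba').
\]
Let $H(x)=U(y,\Gamma+2x\ba\ba')$. By the heat equation, $\dot H(x)=\partial^2U(y,\Gamma+2x\ba\ba')$. Hence the main term of \eqref{eq-onerow} equals
\[
\int_0^\infty\big(H(x)-\dot H(x)\big)e^{-x}\,dx=H(0)=U(y,\Gamma).
\]

\medskip\noindent
{\it (iii) Conclusion.}
Apply (ii) to row $j$, conditionally on the earlier rows, on the event $\{\nu\ge j\}$. Summing over $j$ gives
\[
\e\, U(Y_{n\wedge\nu},\Gamma_{n\wedge\nu})\ge U(\bt,K_1I)-Cne^{-c/\sqrt h}.
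\]
Also $\e f(\hat\bt)\ge\e\, U(Y_{n\wedge\nu},\Gamma_{n\wedge\nu})-\p(\nu\le n)$. By \eqref{eq-nu}, $\e f(\hat\bt)\ge U(\bt,K_1I)-Cn^2e^{-c/\sqrt h}$. Taking for $f$ the indicators of a set and of its complement completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop-light}}
By scaling, let $\sigma=1$. Put
\[
\omega=\delta/20,\qquad L=\lceil h^{-1/3}\rceil,\qquad\pi_\ell=\omega(2^{-\ell}+1/L),\qquad\kappa_\ell=2^\ell\cdot20/\omega .
\]
We use Lemma \ref{lem-batch} with tolerance $\omega$ and $\pi_{\min}=\omega/L$. If its hypothesis fails, then $h^{-1/3}\le C\log(2n)$, and the asserted bound exceeds $1$ for suitable constants. Otherwise we take disjoint batches of weights $\omega,\pi_L,\dots,\pi_1$ and $1-3\omega$.

Let $\tilde\bt$ be the least squares estimator from the first batch. Then $\e\|\tilde\bt-\bt\|^2\le2d/\omega$, so the law of $\tilde\bt+\sqrt{\kappa_L}\,G$ is within $\sqrt n\,2^{-L/2}$ of $N(\bt,\kappa_LI)$.

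Now suppose that $W\sim N(\bt,\kappa I)$, and let $\cB$ be an unused batch of weight $\pi$. Lemma \ref{lem-clone} gives fitted values with variance $K=(1+\omega)\pi\kappa$. The vectors $\bS_\cB^{-1/2}\ba_i$, $i\in\cB$, form a standardized design with leverage at most $2h/\pi$, and the corresponding parameter is $\bS_\cB^{1/2}\bt$. If $K\ge1$, we apply Lemma \ref{lem-step}, multiply the result by $\bS_\cB^{-1/2}$ and raise the covariance. With an error of at most $Cn^2\exp(-c\sqrt{\pi/h})$, we obtain $N(\bt,\tilde\kappa I)$ for any
\begin{align}\label{eq-linear}
\tilde\kappa\ge\frac{(1+\tau)^2+6\tau K}{(1-\omega)\pi}.
\end{align}

For $\ell=L,\dots,1$, we use this step with $\kappa=\kappa_\ell$, $\pi=\pi_\ell$ and $\tau=1/30$. Here $K\ge20$, so the numerator in \eqref{eq-linear} is at most $K/3$, and we can take $\tilde\kappa=\kappa_{\ell-1}$.

Finally we use it with $\kappa=\kappa_0$, $\pi=1-3\omega$ and $\tau=\omega/\kappa_0$. Here $1\le K\le\kappa_0$, so the right-hand side of \eqref{eq-linear} is at most $(1+9\omega)/(1-4\omega)\le1+\delta$. The total error is at most
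\[
\sqrt n\,2^{-L/2}+C(L+1)n^2\exp\big(-c/\sqrt{hL}\big)\le Cn^3\exp(-ch^{-1/3}).
\]
This proves the proposition. \qed

\section{Proofs of main results for robust regression}\label{sec-proofs}
We first standardize model \eqref{eq-model}. Let $d=p+1$, $h=h_n$, $\bg=(n\bS_n)^{1/2}\bb^*$ and
\[
\ba_i=\binom{n^{-1/2}}{(n\bS_n)^{-1/2}(\bx_i-\bar\bx)},\qquad
\bt(u)=\binom{\sqrt n\,(\beta_0+\bar\bx'\bb^*+u)}{\bg},\quad u\in\R .
\]
The $\ba_i$ form a standardized design with leverage $h$, and $y_i=\ba_i'\bt(u)+\varepsilon_i-u$ for every $u$. We call $u$ the offset. It affects only the first coordinate of $\bt(u)$.

\subsection{Proof of Theorem \ref{thm-BE}}
By moving a constant from the errors to $\beta_0$, we may assume that
\begin{align}\label{eq-tight}
\p(|\varepsilon_1|\le M)\ge0.99 .
\end{align}
We start with two lemmas. The first carries out the step \eqref{eq-pseudo}.

\begin{lem}\label{lem-round}
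Let $\cB$ be a batch of weight $\pi$ and tolerance $\delta\le1/8$. Let $W\sim N(\bt(u),\kappa I)$ be independent of $(\varepsilon_i)_{i\in\cB}$, and put $K=(1+\delta)\pi\kappa$. Let $\psi$ be a Borel function with $|\psi|\le3\sqrt K$, and define
\[
e=u+\zeta+\psi(\varepsilon_1-u-\zeta),
\]
where $\zeta\sim N(0,K)$ is independent of $\varepsilon_1$. Suppose that $\Var(e)\le\rho K$ for some $\rho\in[1/3,1]$, and let $\tilde\kappa\ge(1+4\delta)\rho\kappa$. Then there is an estimator, based on $W$ and $(y_i)_{i\in\cB}$, whose law is within $Cn^3\exp(-c(\pi/h)^{1/3})$ of $N(\bt(\e e),\tilde\kappa I)$. It uses $\kappa,\tilde\kappa,\rho$ and $\psi$, but not $u$ or $F$. The constants depend only on $\delta$.
\end{lem}
\begin{proof}
Lemma \ref{lem-clone} gives $y_i^*=\ba_i'\bt(0)+u+\zeta_i$ for $i\in\cB$, where the $\zeta_i$ are i.i.d.\ $N(0,K)$ and independent of $(\varepsilon_i)_{i\in\cB}$. Therefore
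\[
y_i^\circ:=y_i^*+\psi(y_i-y_i^*)=\ba_i'\bt(\e e)+(e_i-\e e),\qquad i\in\cB,
\]
where the $e_i$ are independent copies of $e$. Since $|e-\e e|\le|\zeta|+6\sqrt K$, these centered errors satisfy \eqref{eq-subg} with $\sigma^2=\rho K$ and $T=20$.

Apply Proposition \ref{prop-light} to the responses $y_i^\circ$ and the design $\bS_\cB^{-1/2}\ba_i$, whose leverage is at most $2h/\pi$, and multiply the result by $\bS_\cB^{-1/2}$. Up to the stated error, we obtain a normal vector with mean $\bt(\e e)$ and covariance
\[
(1+\delta)\rho K\bS_\cB^{-1}\preceq\frac{(1+\delta)^2}{1-\delta}\,\rho\kappa I\preceq(1+4\delta)\rho\kappa I .
\]
It remains to raise this covariance to $\tilde\kappa I$.
\end{proof}

The second lemma supplies a very rough starting value without using moments.

\begin{lem}\label{lem-LAD}
Let $\cB$ be a batch of weight $\omega$ and tolerance at most $1/2$. Let $\tilde\bt$ be the minimizer of $\sum_{i\in\cB}|y_i-\ba_i'\bt|$ with the smallest norm. Under \eqref{eq-tight},
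\[
\p\big(\|\tilde\bt-\bt(0)\|>Cn\big)\le Cne^{-c/h},
\]
where the constants depend only on $M$ and $\omega$.
\end{lem}
\begin{proof}
Write $\varepsilon_i=F^{-1}(U_i)$ with independent uniform variables $U_i$, and let $\mu=F^{-1}(1/2)\in[-M,M]$. Define
\[
\cG=\{i\in\cB:|U_i-1/2|\le1/4\},\qquad s_i=\operatorname{sign}(U_i-1/2).
\]
The $s_i$ are independent symmetric signs, and they are independent of $\cG$. We have $|\varepsilon_i-\mu|=s_i(\varepsilon_i-\mu)$ for all $i$, and $|\varepsilon_i-\mu|\le2M$ for $i\in\cG$. Put $\Delta_i=\ba_i'(\tilde\bt-\bt(\mu))$. Since $\tilde\bt$ is a minimizer,
\begin{align}\label{eq-LAD}
0\ge\sum_{i\in\cB}\big(|\varepsilon_i-\mu-\Delta_i|-|\varepsilon_i-\mu|\big)\ge\sum_{i\in\cG}|\Delta_i|-4Mn-\sum_{k\in\cB\setminus\cG}s_k\Delta_k .
\end{align}
By \eqref{eq-chernoff}, $\bS_\cG\succeq(\omega/8)I$ except with probability $de^{-c/h}$. On this event,
\[
\sum_{k\in\cB\setminus\cG}s_k\Delta_k=\sum_{i\in\cG}t_i\Delta_i,\qquad\text{where}\quad t_i=\sum_{k\in\cB\setminus\cG}s_k\,\ba_i'\bS_\cG^{-1}\ba_k .
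\]
We have $\sum_k(\ba_i'\bS_\cG^{-1}\ba_k)^2\le64h/\omega^2$. Hoeffding's inequality, applied conditionally on $\cG$, shows that $\max_i|t_i|\le1/2$ except with probability $2ne^{-c/h}$. Then \eqref{eq-LAD} gives
\[
\sqrt{\omega/8}\,\|\tilde\bt-\bt(\mu)\|\le\sum_{i\in\cG}|\Delta_i|\le8Mn .
\]
Since $\|\bt(\mu)-\bt(0)\|\le M\sqrt n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-BE}]
Define the following constants, which depend only on $M$ and $\eta$:
\begin{gather*}
\omega=\frac\eta{14},\qquad\kappa_0=\frac{100M^2}\omega,\qquad D=4M^6,\qquad t=\frac\omega{4M},\\
K_*=\frac{t^2}{D^2},\qquad\delta=\frac{\omega K_*}{8M},\qquad\pi_*=\frac{K_*}{2(1+\delta)\kappa_0}.
\end{gather*}
Note that $\delta\le1/8$ and $\pi_*\le\omega/2$. Let
\[
L=\lceil h^{-1/4}\rceil,\qquad\pi_\ell=\omega(2^{-\ell}+1/L),\qquad\kappa_\ell=2^\ell\kappa_0 .
\]
We draw disjoint batches from Lemma \ref{lem-batch}, with tolerance $\delta$ and $\pi_{\min}=\min\{\pi_*,\omega/L\}$. If the hypothesis of that lemma fails, then $h^{-1/4}\le C\log(2n)$ and the theorem is trivial for suitable constants. The estimator is built in four stages. The first three use total weight at most $4\omega$.

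\medskip\noindent
{\it (i) A normal vector with very large variance.}
Compute $\tilde\bt$ as in Lemma \ref{lem-LAD} from a batch of weight $\omega$. The law of $\tilde\bt+\sqrt{\kappa_L}\,G$ is within $Cn2^{-L/2}+Cne^{-c/h}$ of $N(\bt(0),\kappa_LI)$.

\medskip\noindent
{\it (ii) Reduction to a bounded variance.}
Put $K_\ell=(1+\delta)\pi_\ell\kappa_\ell$, so that $K_\ell\ge100M^2$ and $K_{\ell-1}\ge K_\ell/2$. For $\ell=L,\dots,1$, suppose that the current vector has law $N(\bt(u_\ell),\kappa_\ell I)$ for a deterministic offset with $u_\ell^2\le K_\ell$. This holds for $\ell=L$ with $u_L=0$. We use Lemma \ref{lem-round} with a batch of weight $\pi_\ell$ and with Huber's score
\[
\psi(x)=\operatorname{sign}(x)\min\{|x|,3\sqrt{K_\ell}\}.
\]

To check the hypothesis of the lemma, measure all variables in units of $\sqrt{K_\ell}$. Then $|u_\ell|\le1$, $\zeta$ is standard normal, and $e$ is the point of $[u_\ell+\zeta-3,u_\ell+\zeta+3]$ nearest to $\varepsilon_1$. If $|\varepsilon_1|\le0.1$, then $e^2\le0.01+(|\zeta|-2)_+^2$. The opposite event has probability at most $0.01$ by \eqref{eq-tight}, it is independent of $\zeta$, and on it $|e|\le4+|\zeta|$. Since $\e(|\zeta|-2)_+^2\le\phi_1(2)/2<0.03$ and $\e(4+|\zeta|)^2\le25$, we find in the original units that
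\[
\e e^2\le(0.01+0.03+0.25)K_\ell\le K_\ell/3 .
\]
So the lemma applies with $\rho=1/3$ and $\tilde\kappa=\kappa_{\ell-1}$. The new offset $u_{\ell-1}=\e e$ satisfies $u_{\ell-1}^2\le K_\ell/3\le K_{\ell-1}$, which continues the induction.

After $L$ rounds we have a vector $W$ whose law is within
\begin{align}\label{eq-stage12}
Cn2^{-L/2}+Cne^{-c/h}+CLn^3\exp\big(-c(Lh)^{-1/3}\big)\le Cn^4\exp(-ch^{-1/4})
\end{align}
of $N(\bt(u_0),\kappa_0I)$. From here on, we treat $W$ as having exactly this law.

\medskip\noindent
{\it (iii) Learning the score.}
The vectors $W^\pm=W\pm\sqrt{\kappa_0}\,G$, formed with the same $G$, are independent with law $N(\bt(u_0),2\kappa_0I)$. To \emph{reset} a vector with law $N(\bt(u),\kappa I)$ means to replace its first coordinate by an independent $N(0,\kappa)$ variable. The result has law $N(\bt(u_*),\kappa I)$, where $u_*=-\beta_0-\bar\bx'\bb^*$ does not depend on $u$.

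Reset $W^+$ and apply Lemma \ref{lem-clone} to a new batch $\cB$ of weight $\pi_*$. The residuals $r_i=y_i-y_i^*$, $i\in\cB$, are independent copies of
\[
r=\varepsilon_1-u_*-\zeta,\qquad\zeta\sim N(0,K_*).
\]
The first diagonal entry of $\bS_\cB$ shows that $|\cB|\ge\pi_*n/2$. For $\varphi\in\Psi_M$, define
\[
J(\varphi)=\e\,(2\dot\varphi-\varphi^2)(r),\qquad\hat J(\varphi)=\frac1{|\cB|}\sum_{i\in\cB}(2\dot\varphi-\varphi^2)(r_i).
\]
We have $|\dot\varphi|\le M^2$ and $|\varphi|\le M^3$. Hence both the Lipschitz constant and the total variation of the function $2\dot\varphi-\varphi^2$ are at most $D$. Since $\Psi_M$ is closed under translations,
\[
\big|\sup_\varphi J(\varphi)-I_M(F)\big|\le D\sqrt{K_*}=t .
\]
By integration by parts, $\sup_\varphi|\hat J(\varphi)-J(\varphi)|$ is at most $D$ times the Kolmogorov distance between the empirical and the true law of the residuals. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart1990}, the event $\mathcal E=\{\sup_\varphi|\hat J(\varphi)-J(\varphi)|\le t\}$ satisfies
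\[
\p(\mathcal E^c)\le2\exp(-2|\cB|t^2/D^2)\le2e^{-cn}\le2e^{-c/h}.
\]
From a fixed countable $C^1$-dense subset of $\Psi_M$, choose the first $\hat\varphi$ with $\hat J(\hat\varphi)\ge\sup_\varphi\hat J(\varphi)-t$. Put $\hat I=\hat J(\hat\varphi)-t\le2M^2$. On $\mathcal E$ we have $I_M(F)-4t\le\hat I\le J(\hat\varphi)\le I_M(F)+t$. Assumption \ref{assu-M}(b) gives $4t\le\omega I_M(F)$, so that on $\mathcal E$,
\begin{align}\label{eq-Ihat}
\frac1{2M}\le(1-\omega)I_M(F)\le\hat I\le J(\hat\varphi)\le(1+\omega)I_M(F).
\end{align}
If $\hat I<1/(2M)$, we stop and return $(\hat\bb,\hat\sigma)=(0,1)$.

\medskip\noindent
{\it (iv) Reduction to the efficient variance.}
Condition on the residuals of st (iii), and suppose that $\mathcal E$ holds. This does not change the joint law of $W^-$ and the unused errors. Take $\psi=K_*\hat\varphi$, so that $|\psi|\le3\sqrt{K_*}$. For $e=u_*+\zeta+\psi(r)$, Stein's identity $\e\,\zeta\hat\varphi(r)=-K_*\e\,\dot{\hat\varphi}(r)$ and \eqref{eq-Ihat} give
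\begin{align}\label{eq-stein}
\Var(e)=K_*-2K_*^2\,\e\,\dot{\hat\varphi}(r)+K_*^2\Var\hat\varphi(r)\le K_*(1-K_*\hat I).
\end{align}
Let $\lambda=(1-\omega)K_*\hat I$. Our constants satisfy $\lambda\le K_*\hat I\le\omega/4$ and $4\delta\le\omega K_*\hat I$. Hence
\begin{align}\label{eq-contract}
(1+4\delta)(1-K_*\hat I)\le1-\lambda .
\end{align}
Define
\[
\kappa^{(j)}=2\kappa_0(1-\lambda)^j,\qquad\pi^{(j)}=\pi_*(1-\lambda)^{-j},\qquad j\ge0 .
\]
Then $(1+\delta)\pi^{(j)}\kappa^{(j)}=K_*$ for all $j$. Let $N$ be the largest integer with $\sum_{j<N}\pi^{(j)}\le1-4\omega$, so that $N\le1/\pi_*$.

We start from $W^-$. In round $j=0,\dots,N-1$, we reset the current vector and apply Lemma \ref{lem-round} with a new batch of weight $\pi^{(j)}$, the score $\psi$ and $\rho=1-K_*\hat I$. By \eqref{eq-stein} and \eqref{eq-contract}, this round takes the variance from $\kappa^{(j)}$ to $\kappa^{(j+1)}$. After $N$ rounds, the law of the last $p$ coordinates is within $Cn^3\exp(-ch^{-1/3})$ of $N(\bg,\kappa^{(N)}I_p)$.

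It remains to bound $\kappa^{(N)}$. Summing the increments of the sequence $\pi^{(j)}$ gives
\[
\pi^{(N)}=\pi_*+\frac\lambda{1-\lambda}\sum_{j<N}\pi^{(j)} .
\]
Thus $\pi^{(N)}\le\omega$, and the maximality of $N$ implies $\sum_{j<N}\pi^{(j)}\ge1-5\omega$. The same identity now gives $\pi^{(N)}\ge(1-5\omega)\lambda$, and so
\[
\frac1{\kappa^{(N)}}\ge\frac{\pi^{(N)}}{K_*}\ge(1-6\omega)\hat I=:\frac1{\hat\sigma^2}.
\]
Raise the variance of the last $p$ coordinates to $\hat\sigma^2$, call the result $\hat\bg$, and set $\hat\bb=(n\bS_n)^{-1/2}\hat\bg$.

On $\mathcal E$, the conditional law of $T_n=(\hat\bg-\bg)/\hat\sigma$ is within $Cn^3\exp(-ch^{-1/3})$ of $N(0,I_p)$, and $\hat\sigma$ is a function of the conditioning variables. Also, by \eqref{eq-Ihat},
\[
1\le\hat\sigma^2I_M(F)\le(1-7\omega)^{-1}\le1+\eta .
\]
Finally, returning to the actual law of $W$ changes the law of $(T_n,\hat\sigma)$, and that of $(Z,\hat\sigma)$, by at most \eqref{eq-stage12}. Adding these errors and $\p(\mathcal E^c)$ proves \eqref{eq-BE} and \eqref{eq-var}.
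\end{proof}

\subsection{Proofs of Corollary \ref{coro-MD} and Theorem \ref{thm-adaptive}}
\begin{proof}[Proof of Corollary \ref{coro-MD}]
Divide \eqref{eq-BE} by $\p(Z\in A)$ and use $1-\Phi(z)\ge e^{-z^2}/4$ for $z\ge0$. For the second claim, take $A$ to be a half-space. The bound is then at most $4Cn^4\exp(-ch_n^{-1/4}/2)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-adaptive}]
Let $C_k$ and $c_k$ be the constants of Theorem \ref{thm-BE} for $M=k$ and $\eta=1/k$. Let $k_n$ be the largest integer $k\le n$ such that
\[
C_k\le n\qquad\text{and}\qquad c_kh_n^{-1/4}\ge(k+5)\log n,
\]
with $k_n=1$ if there is none. Since $h_n\log^4n\to0$, each fixed $k$ eventually satisfies these inequalities, and so $k_n\to\infty$.

We use the estimator of Theorem \ref{thm-BE} with $M=k_n$ and $\eta=1/k_n$. A fixed $F$ satisfies Assumption \ref{assu-M} with this $M$ for all large $n$. The right-hand sides of \eqref{eq-BE} and \eqref{eq-var} are then at most $n^{-k_n}$. Both conclusions follow, because $I_{k_n}(F)\to I(F)$ by \eqref{eq-IM}.
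\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}
Suppose that $(\hat\bb,\hat\sigma)$ is normal at scale $\bar\sigma$, and put $\hat\bg=(n\bS_n)^{1/2}\hat\bb$. In this subsection the design is centered. This is automatic for the group design. \emph{In part (a) it is an additional restriction on the statement:} there, $\beta_0=0$ must be read as the intercept of the centered model, that is, $\beta_0+\bar\bx'\bb^*=0$. This is a submodel of \eqref{eq-model} with a free intercept, so part (a) applies to every design in the setting of Theorem \ref{thm-adaptive}.

\medskip\noindent
{\it Proof of (a).}
Consider testing $\bg=0$ against $\bg=\be_1$. The test that rejects when $\hat\gamma_1>1/2$ has both error probabilities at most $\Phi(-1/(2\bar\sigma))+o(1)$.

The two models differ by shifts $\Delta_i$ of the responses, with $\sum_i\Delta_i=0$, $\sum_i\Delta_i^2=1$ and $\max_i\Delta_i^2\le h_n\to0$. For such shifts, the log-likelihood ratio converges in law under the first model to $N(-I(F)/2,I(F))$ \citep[Section VI.2]{Hajek1967}. By the Neyman--Pearson lemma, the two error probabilities of any test have sum at least $2\Phi(-\sqrt{I(F)}/2)-o(1)$. Hence $1/\bar\sigma\le\sqrt{I(F)}$.

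\medskip\noindent
{\it Proof of (b).}
Here $\bg=\sqrt m\,\bb^*$, $p\to\infty$ and $m=o(\log p)$. Let $H=2\bar\sigma\sqrt{\log p}$. Since cubes are convex, $\p(\|\hat\bg-\bg\|_\infty\le H)\to1$ uniformly in $\bg$. Thus a vector $\bg$ drawn uniformly from $\{0,3H\}^p$ can be recovered exactly with probability tending to $1$.

On the other hand, its coordinates are independent given the data. For the Laplace density $e^{-|x|}/2$, the posterior odds of each coordinate lie between $e^{-3H\sqrt m}$ and $e^{3H\sqrt m}$. Since $H\sqrt m=o(\log p)$, the probability of exact recovery is at most $(1-e^{-3H\sqrt m}/2)^p\to0$. This is a contradiction.

\medskip\noindent
{\it Proof of (c).}
The argument is in the spirit of the fingerprinting bounds of \cite{Bun2014}. After changing the signs of some responses, we may assume that all rows of group $k$ equal $\be_k$. Put
\[
H=1+2\bar\sigma\sqrt{\log n},\qquad R=4H,\qquad\alpha=(2R)^{-q}m^{1-q/2}.
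\]
For $\boldsymbol s\in\{-1,1\}^p$, let each response in group $k$ independently equal $s_kR\sqrt m$ with probability $\alpha/m$, and $0$ otherwise. Then $\e|\varepsilon_i|^q\le2^q\e|y_i|^q=1$, and $\bg=R\alpha\boldsymbol s$ with $R\alpha\le1$. The assumption on $p$ says that $R\alpha\sqrt p\to\infty$.

Draw $\boldsymbol s$ uniformly at random. The normal approximation on half-spaces and cubes shows that, with probability tending to $1$,
\begin{align}\label{eq-finger}
\boldsymbol s'\hat\bg\ge R\alpha p/2\qquad\text{and}\qquad\|\hat\bg\|_\infty\le H .
\end{align}
Let $\mathcal J$ be the set of groups that contain a nonzero response. Let $\tilde{\boldsymbol s}$ agree with $\boldsymbol s$ on $\mathcal J$ and with $-\boldsymbol s$ elsewhere. Given the data, the signs outside $\mathcal J$ are uniform, so $(\tilde{\boldsymbol s},\hat\bg)$ has the same law as $(\boldsymbol s,\hat\bg)$. Hence \eqref{eq-finger} also holds for $\tilde{\boldsymbol s}$. With probability tending to $1$, therefore,
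\[
R\alpha p\le(\boldsymbol s+\tilde{\boldsymbol s})'\hat\bg\le2H|\mathcal J|,
\]
that is, $|\mathcal J|\ge2\alpha p$. But $\e|\mathcal J|\le\alpha p$, so by Markov's inequality this event has probability at most $1/2$. This contradiction completes the proof. \qed

\end{document}
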